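**COMPUTER SCIENCE**

Claude

*Autonomous unpublished manuscript*

# A Short Proof of the Combinatorial Vapnik–Chervonenkis Bound

Vorontsov's bound on the overfitting of an arbitrary learning method on an arbitrary finite sample is proved from the definitions, in both its hypergeometric and its exponential form. The first form is obtained by a shortened version of the known counting argument. The main simplification is in the passage to the second form, where the analysis of a hypergeometric tail is replaced by one shift of a summation index. This also lowers the constant 1.5 to its optimal value $e/2$. A proof of the accompanying bound for monotone classifiers is included.

The setting is that of [1]; see also [2]. Fix integers $l,k\ge1$, put $L=l+k$, and let $X^L=\{x_1,\dots,x_L\}$ be a sample from a space $X$, with correct outputs $y_1,\dots,y_L\in Y$. Objects are distinguished by their indices, so repetitions are allowed. An algorithm is a mapping $a\colon X\to Y$. A given indicator $I(x,y)\in\{0,1\}$ equals 1 when $y$ is a wrong output for $x$. The error frequency of $a$ on a nonempty $U\subseteq X^L$ is

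$$\nu(a,U)=\frac1{|U|}\sum_{x\in U}I(x,a(x)).$$

We write $C_n^j$ for the binomial coefficient, which is zero unless $0\le j\le n$. A *training set* is any of the $N=C_L^l$ subsets $T\subset X^L$ of size $l$. Its complement $\overline T$ is the *testing set*.

**Definition 1.** A learning method $\mu$ assigns an algorithm $\mu(T)$ from a family $A$ to each training set $T$ with its outputs. The *error set produced by* $T$ is

$$E(T)=\{x\in X^L\mid I(x,\mu(T)(x))=1\}.$$

**Definition 2.** Let $0\le\varepsilon<1$. A training set $T$ is *bad* if

$$\nu(\mu(T),\overline T)-\nu(\mu(T),T)>\varepsilon .$$

The functional $Q_{\nu,\varepsilon}^{l,k}(\mu,X^L)$ is the fraction of training sets that are bad.

(The displayed definition in [1] has the testing set in both terms. The surrounding text shows that this is a misprint.)

**Definition 3.** The *local growth function* $\Delta_L^l$ is the number of different sets $E(T)$.

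It is at most the growth function $\Delta^A(L)$, the largest number of error sets that algorithms from $A$ can have on a sample of size $L$.

**Definition 4.** The *incorrectness degree* is $\sigma_L^l=\max_T\nu(\mu(T),T)$.

**Definition 5.** For $0\le\sigma\le1$, the *combinatorial factor* is

$$\Gamma_L^l(\varepsilon,\sigma)=\frac1N\max_m\sum_s C_m^sC_{L-m}^{l-s}.$$

Here the maximum is over the integers $m$ with $\varepsilon k\le m\le k+\sigma l$, and the sum is over the integers $s$ with

$$\max\{0,\;m-k\}\le s\le\min\Big\{\frac lL(m-\varepsilon k),\;\sigma l\Big\}.\tag{1}$$

The main result of [1] is its Theorem 2, which takes the Vapnik–Chervonenkis form in its Corollary 2. These are Theorem 1 and Corollary 2 below. None of the proofs below relies on a cited result.

**Theorem 1.** *Every method $\mu$ and sample $X^L$ satisfy*

$$Q_{\nu,\varepsilon}^{l,k}(\mu,X^L)\le\Delta_L^l\,\Gamma_L^l(\varepsilon,\sigma_L^l).\tag{2}$$

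**Proof.** It suffices to show that any one error set $E$ is produced by at most $N\Gamma_L^l(\varepsilon,\sigma_L^l)$ bad training sets. Let $T$ be one of them, and put $m=|E|$ and $s=|T\cap E|$. Then

$$0\le s\le\sigma_L^l\,l,\qquad m-s\le k,\qquad \frac{m-s}k-\frac sl>\varepsilon .$$

Solving for $s$ gives (1) with $\sigma=\sigma_L^l$. Comparing the two ends of (1) gives $\varepsilon k\le m\le k+\sigma l$. Finally, only $C_m^sC_{L-m}^{l-s}$ training sets meet $E$ in exactly $s$ objects, and we sum over $s$. ∎

In [1], inequality (2) is printed with a strict sign. That version is false for every $l$ and $k$. Take distinct objects with binary outputs, and let $\mu(T)$ be right on $T$ and wrong on $\overline T$. Then $Q_{\nu,\varepsilon}^{l,k}=1$, $\Delta_L^l=N$, and $\sigma_L^l=0$. If $1-1/k<\varepsilon<1$, Definition 5 admits only $m=k$ and $s=0$. Hence $\Gamma_L^l=1/N$, and both sides of (2) equal 1.

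**Corollary 1.** *The factor $\Gamma_L^l(\varepsilon,\sigma)$ is nondecreasing in $\sigma$, and*

$$\Gamma_L^l(\varepsilon,0)=\frac{C_{L-\lceil\varepsilon k\rceil}^l}{C_L^l}\le\Big(\frac kL\Big)^{\varepsilon k}.$$

**Proof.** Increasing $\sigma$ only widens the ranges of $m$ and $s$. At $\sigma=0$, the sole term is $C_{L-m}^l/C_L^l=\prod_{j=0}^{m-1}\frac{k-j}{L-j}$. It decreases in $m$ and is at most $(k/L)^m$. ∎

The laborious step in the classical argument is the exponential estimate of $\Gamma_L^l$ for arbitrary $\sigma$. It can be done as follows.

**Theorem 2.** *Let $l=k$ and $d=\lceil\varepsilon l\rceil$. Then, for every $\sigma\in[0,1]$,*

$$\Gamma_{2l}^l(\varepsilon,\sigma)\le\frac{C_{2l}^{l+d}}{C_{2l}^l}\le\frac e2\,e^{-d^2/l}.\tag{3}$$

**Proof.** By (1), the integer $m-2s$ is at least $\varepsilon l$, and hence at least $d$. So $s+d$ lies between $s$ and $m-s$, which implies $C_m^s\le C_m^{s+d}$. Therefore

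$$\sum_sC_m^sC_{2l-m}^{l-s}\le\sum_sC_m^{s+d}C_{2l-m}^{l-s}\le C_{2l}^{l+d},$$

because the middle sum counts distinct subsets of size $l+d$ in a set of size $2l$. This is the first inequality.

For the second, put $u=d/l\in[0,1]$. For $0\le z<1$ we have $\ln\frac{1+z}{1-z}=2(z+z^3/3+\cdots)\ge2z$. Taking $z=j/l$ gives

$$\frac{C_{2l}^{l+d}}{C_{2l}^l}=\frac l{l+d}\prod_{j=0}^{d-1}\frac{l-j}{l+j}\le\frac{e^{-d(d-1)/l}}{1+u}=\frac{e^u}{1+u}\,e^{-d^2/l}.$$

The function $e^u/(1+u)$ increases on $[0,1]$, so it is at most $e/2$. ∎

**Corollary 2.** *If $l=k$, every method $\mu$ and sample $X^L$ satisfy*

$$Q_{\nu,\varepsilon}^{l,k}(\mu,X^L)\le\frac e2\,\Delta_L^l\,e^{-\varepsilon^2l}<1.5\,\Delta_L^l\,e^{-\varepsilon^2l}\le1.5\,\Delta^A(L)\,e^{-\varepsilon^2l}.\tag{4}$$

*No smaller absolute constant can replace $e/2$.*

**Proof.** Combine (2) and (3), using $d\ge\varepsilon l$ and $e<3$. For the last assertion, let $l=k=1$, and let $\mu$ always return the same algorithm, which errs on exactly one of the two objects. Then $\Delta_L^l=1$ and $Q_{\nu,\varepsilon}^{l,k}=1/2$, while $(e/2)e^{-\varepsilon^2}\to1/2$ as $\varepsilon\to1$. ∎

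We now compare these proofs with earlier ones. Counting the partitions separately for each error set is the idea of Vapnik and Chervonenkis [3]. Its use on a fixed sample is developed by Vorontsov [1, 2, 5] and Bottou [6]. The customary presentation passes to a maximum over algorithms, applies the union bound, and inserts the hypergeometric law of a single algorithm. The proof of Theorem 1 merges these steps and reads the ranges of $s$ and $m$ from one line. It is nevertheless the same count, and no conceptually simpler proof of (2) taken alone is claimed.

The substantive saving is in the step from (2) to (4). The note [1] does not prove the exponential estimate and quotes the classical bound from [4]. The existing approaches to this tail are the following.

1. The method of [3, 4], extended by Hush and Scovel [7], estimates ratios of consecutive hypergeometric terms. It transfers these estimates to the tail sums and then maximizes over $m$.

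2. Serfling's martingale inequality [8] gives $\Gamma_{2l}^l\le\exp(-\varepsilon^2l^2/(l+1))$. This exceeds $e^{-\varepsilon^2l}$ by a factor that can approach $e$, so it does not by itself give the constant 1.5. Greene and Wellner [9] obtain the exponent $\varepsilon^2l$ from Stirling's formula, with other prefactors and with restrictions on the parameters.

3. By the reflection argument of Gnedenko and Korolyuk [10], the middle term of (3) is the tail of the one-sided two-sample Kolmogorov–Smirnov statistic. The first inequality in (3) is thus also a consequence of their formula. Wei and Dudley [11, Theorem 1(a)] bound the two-sided tail by $e\cdot e^{-d^2/l}$, which is the counterpart of the constant $e/2$. Their proof, which gives finer results as well, uses Stirling's formula with error terms and a computer check for $l<6395$.

In the proof of Theorem 2, the shift $s\mapsto s+d$ removes both the sum over $s$ and the maximum over $m$. What remains is a single product, estimated by the familiar pairing of $l-j$ with $l+j$. No martingales, lattice paths, asymptotic formulas, or case distinctions are needed. The ingredients are standard, and the contribution is their combination into this short derivation.

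The other result of [1] concerns monotone classifiers and involves no growth function. It follows from the same kind of count as Theorem 1. Let $X$ be partially ordered, let $Y=\{0,1\}$ and $I(x_i,y)=|y_i-y|$, and let $A$ consist of all monotone mappings $X\to Y$. The complete cross-validation functional is

$$Q_c^{l,k}(\mu,X^L)=\frac1N\sum_T\nu(\mu(T),\overline T).$$

**Definition 6.** The *nonmonotonicity degree* of the sample is $\delta=\min_{a\in A}\nu(a,X^L)$.

**Definition 7.** The *wedge* $W_i\subset X^L$ of $x_i$ is $\{x_j\mid x_j>x_i,\ y_j=0\}$ if $y_i=0$, and $\{x_j\mid x_j<x_i,\ y_j=1\}$ if $y_i=1$. Its size is denoted by $w_i$.

**Theorem 3.** *If $\mu(T)$ minimizes $\nu(a,T)$ over $a\in A$ for every $T$, then*

$$Q_c^{l,k}(\mu,X^L)\le\frac1L\sum_{i:\;w_i<\delta L+k}\ \sum_{s=0}^{\min\{\delta L,\,l,\,w_i\}}\frac{C_{w_i}^sC_{L-1-w_i}^{l-s}}{C_{L-1}^l}.\tag{5}$$

**Proof.** The number of pairs $(i,T)$ with $x_i\in E(T)\setminus T$ is $kNQ_c^{l,k}$. For any such pair, monotonicity of $\mu(T)$ gives $W_i\subseteq E(T)$. Some algorithm in $A$ makes only $\delta L$ errors on the whole sample, so $\mu(T)$ makes at most $\delta L$ errors on $T$. Hence $s=|T\cap W_i|$ is at most $\min\{\delta L,l,w_i\}$.

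The other $w_i-s$ objects of the wedge lie in $\overline T\setminus\{x_i\}$, so $w_i\le s+k-1<\delta L+k$. For given $i$ and $s$, exactly $C_{w_i}^sC_{L-1-w_i}^{l-s}$ training sets omit $x_i$ and meet $W_i$ in $s$ objects. Summing over $i$ and $s$ and dividing by $kN=LC_{L-1}^l$ gives (5). ∎

The key inclusion $W_i\subseteq E(T)$ is Vorontsov's observation [1]. The proof above writes out the count that follows from it.
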